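# Simultaneous Gaussian approximation of extreme conditional quantile estimators with general weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted local estimators of extreme conditional quantiles jointly over a family of covariate values, levels and tuning parameters. The observations are i.i.d., the conditional distributions are continuous, and the weights are nonnegative functions of the covariates. For $N$ estimators, each based on at least $k$ effective exceedances, the error of the Gaussian approximation over rectangles is at most a constant times $(\log^3(eN)/k)^{1/4}$, plus explicit bias terms. This requires no tail condition on the probability scale, and a smoothness condition on the quantile function on the original scale. For general weights, the first term has the exact worst-case order in both $N\ge2$ and $k$. Infinite families are handled through a covering number, with applications to kernel and nearest neighbor estimators.

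**Keywords:** Extreme quantile, local estimation, simultaneous Gaussian approximation, optimal rate.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random pair $(X,Y)$ in $\mathbb R^p\times\mathbb R$. We assume throughout that $S(y|x):=\mathbb P(Y>y|X=x)$ is continuous in $y$ for each $x$. The conditional quantile $Q(\alpha|x):=\inf\{y;\ S(y|x)\le\alpha\}$ is called extreme when $\alpha$ tends to $0$ with $n$. Given nonnegative weights $W_1,\dots,W_n$ that sum to one and depend only on the covariates, it is estimated by
$$\widehat Q:=\inf\{y;\ \widehat S(y)\le\alpha\},\qquad \widehat S(y):=\sum_{i=1}^nW_i\,\mathbb I\{Y_i>y\}.\tag{1}$$

Daouia et al. (2013) proved the asymptotic normality of (1) at extreme levels for kernel weights. The main theorem of Gardes et al. (2020, Theorem 2) treats general weights and a wider class of tails. It concerns one point, one level and one set of weights, and it gives no rate. In practice, (1) is computed at many points and levels, and the tuning parameter is chosen by comparing many estimates. One then needs the joint distribution of a growing family of estimators.

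Let $N$ be the size of the family and $k$ the smallest effective number of exceedances. For $m$ equal weights, $k=m\alpha(1-\alpha)$. Apart from bias terms, we bound the error of the joint Gaussian approximation by a constant times
$$\left(\frac{\log^3(eN)}{k}\right)^{1/4}.$$
The bound needs no tail condition on the probability scale (Theorem 1). It carries over to the original scale for smooth quantile functions, including super heavy-tailed ones (Theorem 2). For general weights, this order is exact in both $N\ge2$ and $k$. Moreover, the condition $k/\log^3N\to\infty$ cannot be weakened even for uniform weights on disjoint windows (Theorem 3).

For $N=1$ we obtain the conclusion of Gardes et al. (2020) under weaker conditions on the weights and the bias. Here we assume the form of the tail condition that their proof uses. Section 3 shows that the stated form is not sufficient.

Simultaneous bands for conditional quantiles at a fixed level were studied by Härdle and Song (2010). In the tail, Falk and Wisheckel (2016) treat intermediate order statistics in fixed dimension, Chen and Zhou (2024) consider many tail index estimators, and Li and Peng (2026) build bands for a time-varying index. We know of no earlier bound of exact order for families of estimators (1).

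For sums of $n$ independent vectors in dimension $N$, Chernozhukov et al. (2022) obtained a Gaussian approximation when $\log^5(nN)=o(n)$. Faster rates are due to Gao and Zhang (2026) and Lopes and Masini (2026), and Chernozhukov et al. (2026) reached the optimal rate $(\log^3(eN)/n)^{1/2}$ for bounded summands. Quantile estimators are not sums, and the usual linearization still requires $k/\log^5N\to\infty$. Our main new tool is a Gaussian comparison inequality that avoids this loss. The resulting exact rate is the square root of the rate for sums.

Section 2 explains the method and Section 3 discusses the tail condition. The main results are stated in Section 4, and Section 5 contains the proofs.

## 2 Description of the methodology

**Case of one estimator** – Put $\sigma^2:=\alpha(1-\alpha)\sum_iW_i^2$ and $Z:=[\alpha-S(\widehat Q|x)]/\sigma$. Let $z$ be such that $\beta:=\alpha-\sigma z\in(0,1)$, and let $y$ be the largest solution of $S(y|x)=\beta$. Since $\widehat S$ is nonincreasing and right-continuous,
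$$\{Z\le z\}=\{\widehat Q\le y\}=\left\{\frac{\widehat S(y)-\beta}{\sigma}\le z\right\}.\tag{2}$$
The last event concerns a sum of conditionally independent variables. This sum is taken at level $\beta$ instead of $\alpha$, which is harmless for one estimator.

**Case of many estimators** – The following discussion is informal. Write $L=\log(eN)$. The relevant thresholds $z$ have order $L^{1/2}$, so passing from $\alpha$ to $\beta$ changes the correlations by about $\theta=(L/k)^{1/2}$. The general Gaussian comparison bound $\theta^{1/2}L$ then gives $(L^5/k)^{1/4}$. Bounding the Bahadur remainder (see Kiefer, 1967) uniformly leads to the same order.

However, the change has a special structure. There are real numbers $\Delta_j$ such that the correlation of coordinates $j$ and $l$ moves by at most $|\Delta_j-\Delta_l|/2$. A single Brownian motion can therefore absorb all the changes. Its supremum does not grow with $N$, which saves a factor $L^{1/2}$.

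## 3 A quantitative tail condition

In this section $x$ is omitted. The Tail First Order (TFO) condition of Gardes et al. (2020) asks for positive functions $a$ and $g$ such that, for $s$ near $0$,
$$\lim_{\alpha\to0}\frac{Q(\alpha+sg(\alpha))-Q(\alpha)}{a(1/\alpha)}=\phi(s),\tag{3}$$
where $\phi$ is continuous, strictly decreasing and $\phi(s)\sim-s$ at $0$. Their proof uses difference quotients, in the form
$$\lim_{(s,\alpha)\to(0,0)}\frac{Q(\alpha+sg(\alpha))-Q(\alpha)}{s\,a(1/\alpha)}=-1.\tag{4}$$
We measure the error in (4) as follows.

**Definition 1** *The tail modulus of $Q$ at level $\alpha$, with scales $a,g>0$, is*
$$\psi(r):=\sup\left\{\left|\frac{Q(\alpha+sg)-Q(\alpha)}{sa}+1\right|;\ 0<|s|\le r,\ 0<\alpha+sg<1\right\}.$$

**Proposition 1** *Let $\kappa>0$. Assume that $Q$ is twice continuously differentiable, with $Q'<0$ and $|Q''/Q'|\le\kappa/g$, on $[\alpha-g/\kappa,\alpha+g/\kappa]\subset(0,1)$. With $a=-gQ'(\alpha)$, one has $\psi(r)\le\kappa r$ for $r\le1/\kappa$.*

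For the Pareto quantile $Q(\alpha)=\alpha^{-\gamma}$ and $\alpha\le1/2$, this applies with $g=\alpha$ and $\kappa=2(1+\gamma)$. For the super heavy-tailed quantile $Q(\alpha)=\exp(\alpha^{-\gamma})$, it applies with $g=\alpha^{1+\gamma}$ and $\kappa=2^{1+\gamma}(1+2\gamma)$.

The HAL version of Gardes et al. (2020) deduces the convergence of difference quotients from the TFO condition. The next result shows that it has to be assumed.

**Proposition 2** *Let $Y$ be independent of $X$, with $Q(\alpha)=1/\alpha+\frac12\sin(1/\alpha)$. Then (3) holds with $g(\alpha)=\alpha$ and $a(1/\alpha)=1/\alpha$. Take $m_n$ equal weights and levels $\alpha_n\to0$ with $1/\alpha_n\in2\pi\mathbb N$ and $m_n\alpha_n^3\to\infty$. Then*
$$\Big(\frac{m_n}{\alpha_n}\Big)^{1/2}\frac{g(\alpha_n)}{a(1/\alpha_n)}\big(\widehat Q-Q(\alpha_n)\big)\xrightarrow{d}\mathcal N(0,9/4).$$

## 4 Simultaneous estimation of extreme conditional quantiles

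### 4.1 A family of estimators

Let $\mathcal T$ be a finite or countable set, which may depend on $n$. Each $t\in\mathcal T$ carries a point $x_t$, a level $\alpha_t\in(0,1)$, and nonnegative weights $W_i(t)$ that sum to one and are functions of $\mathbb X:=(X_1,\dots,X_n)$. Define $\widehat S_t$ and $\widehat Q_t$ by (1), and put
$$\sigma_t^2:=\alpha_t(1-\alpha_t)\sum_iW_i^2(t),\qquad Z_t:=\frac{\alpha_t-S(\widehat Q_t|x_t)}{\sigma_t}.$$

The approximating process is $G_t:=\sigma_t^{-1}\sum_iW_i(t)\mathbb B_i(\alpha_t)$, where the $\mathbb B_i$ are independent Brownian bridges, independent of the data. Given $\mathbb X$, it is centered Gaussian with covariance
$$\rho(t,t')\exp\left(-\tfrac12|\operatorname{logit}\alpha_t-\operatorname{logit}\alpha_{t'}|\right).\tag{5}$$
Here $\rho(t,t')\in[0,1]$ is the cosine of the angle between the two weight vectors, and $\operatorname{logit}\alpha=\log[\alpha/(1-\alpha)]$. The approximation error is
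$$\mathcal D(Z):=\sup_A\big|\mathbb P(Z\in A|\mathbb X)-\mathbb P(G\in A|\mathbb X)\big|,$$
where $A$ ranges over rectangles, that is, products of intervals indexed by $\mathcal T$.

Let $N$ be the smallest number of cells in a partition of $\mathcal T$ such that, within each cell,
$$|\alpha_t-\alpha_{t'}|+\sum_i|W_i(t)-W_i(t')|\le n^{-9}.\tag{6}$$
Thus $N$ is finite and at most the cardinality of $\mathcal T$. Put
$$L:=\log(eN),\qquad \lambda:=\sup_t\max_i\frac{W_i(t)}{\sigma_t}.$$
The effective number of exceedances is $\lambda^{-2}$.

Finally, fix $\xi\in(0,1/2]$ and let $\mathcal Y_t:=\{y;\ |S(y|x_t)-\alpha_t|\le\xi\alpha_t(1-\alpha_t)\}$. The signed and absolute biases are
$$b:=\sup_t\sup_{y\in\mathcal Y_t}\frac1{\sigma_t}\Big|\sum_iW_i(t)[S(y|X_i)-S(y|x_t)]\Big|,$$
$$\bar b:=\sup_t\sup_{y\in\mathcal Y_t}\frac1{\sigma_t}\sum_iW_i(t)\big|S(y|X_i)-S(y|x_t)\big|.$$

### 4.2 Main results

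**Theorem 1** *There is a constant $C_\xi$, depending only on $\xi$, such that every family of Section 4.1 satisfies*
$$\mathcal D(Z)\le C_\xi\,\varepsilon,\qquad\text{where}\quad\varepsilon:=\lambda^{1/2}L^{3/4}+bL^{1/2}+(\lambda\bar b)^{1/2}L.$$

In particular, $\mathcal D(Z)\to0$ as soon as $\lambda^2L^3\to0$ and $\bar b^2L\to0$. The law of $G$ given $\mathbb X$ involves no unknown quantity. One can thus compute $q$ with $\mathbb P(\sup_t|G_t|\le q|\mathbb X)\ge0.95$. The true exceedance probabilities then satisfy $|S(\widehat Q_t|x_t)-\alpha_t|\le q\sigma_t$ for all $t$, with conditional probability at least $0.95-C_\xi\varepsilon$. This covers any index selected from the responses, for instance by cross-validation.

We now return to the original scale. Choose scales $a_t,g_t>0$, let $\psi_t$ be the tail modulus of $Q(\cdot|x_t)$ at level $\alpha_t$, and put
$$V_t:=\frac{g_t}{a_t\sigma_t}\big(\widehat Q_t-Q(\alpha_t|x_t)\big),\qquad\psi:=\sup_t\psi_t,\qquad\mu:=\sup_t\frac{\sigma_t}{g_t}.$$
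The following condition can be checked with Proposition 1.

**(H)** There is $\kappa>0$ such that $\psi(r)\le\kappa r$ for $r\le1/\kappa$.

**Theorem 2** *For every family of Section 4.1 and every $\delta\in(0,1)$,*
$$\mathcal D(V)\le C_\xi\left[\varepsilon+\delta+L\,\psi(\mu L^{1/2}/\delta)\right].$$
*Under* **(H)**, *one has $\mathcal D(V)\le C_\xi[\varepsilon+(\kappa\mu)^{1/2}L^{3/4}]$.*

If $g_t=\alpha_t$, then $\mu\le\lambda$ by (9) below, so under **(H)** with a fixed $\kappa$ the two scales have the same rate. The next result shows that the term $\lambda^{1/2}L^{3/4}$ cannot be improved. It also applies to Theorem 2, since $V=Z$ when $Y$ is uniform on $(0,1)$ and $a_t=g_t$. We do not claim that the bias terms are optimal.

**Theorem 3** *Let $Y$ be independent of $X$, so that $b=\bar b=0$. Let all levels equal $\alpha=k/m$, where $k$ and $m\ge4k$ are positive integers.*

1. *There are absolute constants $c,k_0>0$ with the following property. For all $N\ge2$, $k\ge k_0$ and $m\ge4k$, and all sufficiently large $n$, there is a family of $N$ weight vectors with $k^{-1/2}\le\lambda\le2k^{-1/2}$ and*
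$$\mathcal D(Z)\ge c\min\left\{1,\Big(\frac{\log^3N}{k}\Big)^{1/4}\right\}.$$
2. *For uniform weights on $N$ disjoint sets of $m$ observations, with $k\to\infty$, one has $\mathcal D(Z)\to0$ if and only if $k/\log^3(eN)\to\infty$.*

The family in the first statement uses uniform windows and averages of a narrow and a wide window. These averages have the form of the linear combination of weights proposed by Gardes et al. (2020).

We close with three applications. Convergence in probability is understood in outer probability if needed.

**A single estimator** – Here $L=1$.

**Corollary 1** *Let $\mathcal T$ have one element, with point $x_0$ and level $\alpha_n\to0$. Assume that $Q(\cdot|x_0)$ satisfies (4), and use the scales $a(1/\alpha_n)$ and $g(\alpha_n)$. If $\lambda$, $\mu$, $b$ and $\lambda\bar b$ tend to $0$ in probability, then $V\xrightarrow{d}\mathcal N(0,1)$. These four convergences hold under the assumptions of Gardes et al. (2020, Theorem 2).*

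That theorem also requires almost sure convergences, a deterministic equivalent of $\sum_iW_i^2$, and $\bar b\to0$. Here $\bar b$ may diverge, provided that the biases of the individual observations cancel.

For the next two results, $\|\cdot\|$ is the Euclidean norm and
$$\omega(x,\alpha,h):=\sup\left\{\left|\frac{S(y|x')}{S(y|x)}-1\right|;\ \|x'-x\|\le h,\ \left|\frac{S(y|x)}\alpha-1\right|\le\xi\right\}.$$

**Nadaraya–Watson weights** – Take $W_i\propto K(\|X_i-x\|/h)$, with equal weights if all these numbers vanish. We assume that $K\ge0$ has bounded variation, vanishes on $(1,\infty)$ and is bounded away from zero near $0$.

**Corollary 2** *Let $\mathcal X\subset\mathbb R^p$ be bounded. Assume that $c_1h^p\le\mathbb P(\|X-x\|\le h)\le c_2h^p$ for $x\in\mathcal X$ and $h\le1$, with $c_1,c_2>0$. Let $\mathcal T$ be a countable set of triples $(x,\alpha,h)\in\mathcal X\times(0,1/2]\times(0,1]$. If*
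$$\inf_{\mathcal T}\frac{nh^p\alpha}{\log^3n}\to\infty\quad\text{and}\quad\sup_{\mathcal T}\,nh^p\alpha\,\omega^2(x,\alpha,h)\log n\to0,$$
*then $\mathcal D(Z)\xrightarrow{\mathbb P}0$. If also* **(H)** *holds with a fixed $\kappa$ and $\inf_{\mathcal T}nh^pg_t^2/(\alpha\log^3n)\to\infty$, then $\mathcal D(V)\xrightarrow{\mathbb P}0$.*

**Nearest neighbor weights** – Let $r_i$ be the rank of $\|X_i-x\|$, with ties broken by index, and let $D_m(x)$ be the $m$th smallest distance. For a fixed integer $\ell\ge0$, take $W_i\propto(m+1-r_i)^\ell\,\mathbb I\{r_i\le m\}$.

**Corollary 3** *Let $\mathcal T$ be a countable set of triples $(x,\alpha,m)\in\mathbb R^p\times(0,1/2]\times\{1,\dots,n\}$. If*
$$\inf_{\mathcal T}\frac{m\alpha}{\log^3n}\to\infty\quad\text{and}\quad\sup_{\mathcal T}\,m\alpha\,\omega^2(x,\alpha,D_m(x))\log n\xrightarrow{\mathbb P}0,$$
*then $\mathcal D(Z)\xrightarrow{\mathbb P}0$. If also* **(H)** *holds with a fixed $\kappa$ and $\inf_{\mathcal T}mg_t^2/(\alpha\log^3n)\to\infty$, then $\mathcal D(V)\xrightarrow{\mathbb P}0$.*

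## 5 Proofs

Inequalities between vectors are coordinatewise, $\Phi$ is the standard normal distribution function, and $L_d:=\log(ed)$. The constants $c,C>0$ may change from line to line. They are absolute, except in Section 5.3, where they may depend on $\xi$, and in Section 5.5, where they may depend on the fixed quantities of the corollaries.

### 5.1 Proofs for Section 3

**Proof of Proposition 1** – For $|s|\le1/\kappa$, one has $|Q'(\alpha+sg)/Q'(\alpha)-1|\le e^{\kappa|s|}-1\le2\kappa|s|$. Integrating in $s$ gives the result. ∎

**Proof of Proposition 2** – Since $\alpha[Q(\alpha+s\alpha)-Q(\alpha)]=-s/(1+s)+O(\alpha)$, condition (3) holds. We have $\widehat Q=Q(\alpha_n-\sigma Z)$, where $Z\xrightarrow{d}\mathcal N(0,1)$ by Theorem 1 and $\sigma\sim(\alpha_n/m_n)^{1/2}=o(\alpha_n^2)$. For $\beta=\alpha_n+o(\alpha_n^2)$,
$$Q'(\beta)=-\beta^{-2}\big(1+\tfrac12\cos(1/\beta)\big)\sim-\tfrac32\alpha_n^{-2}.$$
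The mean value theorem concludes. ∎

### 5.2 Three lemmas on Gaussian approximation

We use two classical inequalities for centered Gaussian vectors in $\mathbb R^d$. By Slepian (1962), if the variances are kept fixed and the covariances increase, then $\mathbb P(\Gamma\le z)$ does not decrease. By Nazarov (2003), see also Chernozhukov et al. (2017, Lemma A.1), if $\Gamma$ has unit variances, then for $z\in\mathbb R^d$ and $u>0$,
$$\mathbb P(\Gamma\le z+u\mathbf 1)-\mathbb P(\Gamma\le z)\le CuL_d^{1/2}.\tag{7}$$

**Lemma 1** *Let $\Gamma$ be centered Gaussian in $\mathbb R^d$ with unit variances. If $|z_j'-z_j|\le\delta(L_d^{1/2}+|z_j|)$ for all $j$, then $|\mathbb P(\Gamma\le z')-\mathbb P(\Gamma\le z)|\le C\delta L_d$.*

**Proof** – We may assume $\delta\le1/4$. The thresholds with $|z_j|\le4L_d^{1/2}$ move by at most $5\delta L_d^{1/2}$. By (7), changing all of them costs at most $C\delta L_d$. Any other threshold moves by at most $\frac54\delta|z_j|\le|z_j|/2$, so changing it costs at most
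$$|\Phi(z_j')-\Phi(z_j)|\le\delta|z_j|e^{-z_j^2/8}\le4\delta L_d^{1/2}e^{-2L_d}.$$
The sum of these terms is at most $C\delta$. ∎

The next lemma is the key step. When all $\Delta_j$ vanish, it reduces to the comparison bound $\theta^{1/2}L_d$ of Chernozhukov et al. (2022).

**Lemma 2** *Let $\Gamma,\Gamma'$ be centered Gaussian in $\mathbb R^d$ with unit variances and covariance matrices $\Sigma,\Sigma'$. Let $z,\Delta\in\mathbb R^d$, $\tau>0$ and $\theta\ge0$ satisfy, for all $j,l$,*
$$|\Sigma_{jl}-\Sigma'_{jl}|\le\tfrac12|\Delta_j-\Delta_l|+\theta,\qquad|\Delta_j|\le\tau|z_j|.$$
*Then $|\mathbb P(\Gamma\le z)-\mathbb P(\Gamma'\le z)|\le C(\tau^{1/2}L_d^{3/4}+\theta^{1/2}L_d)$.*

**Proof** – Put
$$D:=\tau L_d^{1/2},\quad u_j:=\frac{\Delta_j}D,\quad\bar u_j:=\frac{u_j}{1+|u_j|},\quad s_j:=D^{1/2}(1+|u_j|).$$
Treating equal and opposite signs of $u_j,u_l$ separately, we find
$$s_js_l|\bar u_j-\bar u_l|\ge D|u_j-u_l|=|\Delta_j-\Delta_l|.\tag{8}$$
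Let $B$ be a two-sided Brownian motion. On $[-1,1]$, the process $H(u):=[B(u+1)-B(u-1)]/\sqrt2$ has covariance $1-|u-v|/2$. Take standard normal variables $\eta,\eta',\eta_1,\dots,\eta_d$, with all these objects independent of each other and of $\Gamma,\Gamma'$. Define
$$\zeta_j:=s_jH(\bar u_j)+\theta^{1/2}\eta_j,\qquad\zeta_j':=s_j\eta+\theta^{1/2}\eta'.$$
The variances of $\zeta_j$ and $\zeta_j'$ agree. For $j\ne l$, (8) gives
$$\operatorname{Cov}(\zeta_j',\zeta_l')-\operatorname{Cov}(\zeta_j,\zeta_l)=\tfrac12s_js_l|\bar u_j-\bar u_l|+\theta\ge\Sigma_{jl}-\Sigma_{jl}'.$$
By Slepian's inequality, $\mathbb P(\Gamma+\zeta\le z)\le\mathbb P(\Gamma'+\zeta'\le z)$.

Since $|u_j|\le|z_j|L_d^{-1/2}$, both $|\zeta_j|$ and $|\zeta_j'|$ are at most $\delta(L_d^{1/2}+|z_j|)$, where
$$\delta:=L_d^{-1/2}\Big[D^{1/2}\big(|\eta|+\sup_{[-1,1]}|H|\big)+\theta^{1/2}\big(|\eta'|+\max_j|\eta_j|\big)\Big].$$
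One has $\mathbb E\delta\le C[(D/L_d)^{1/2}+\theta^{1/2}]$. Lemma 1, applied conditionally on the added variables, removes $\zeta$ and $\zeta'$ at a cost $CL_d\,\mathbb E\delta$. This proves one inequality, and the other follows by symmetry. ∎

**Lemma 3** *Let $\Xi$ be the sum of independent centered vectors $\chi_1,\dots,\chi_n$ in $\mathbb R^d$ with $\|\chi_i\|_\infty\le B$. Let $\Gamma$ be centered Gaussian with the same covariance matrix $\Sigma$. If $\Sigma$ has unit diagonal, then*
$$\sup_z|\mathbb P(\Xi\le z)-\mathbb P(\Gamma\le z)|\le CB^{1/2}L_d^{3/4}.$$

By (7), the same bound holds when some of the inequalities are strict. No novelty is claimed for Lemma 3, since Chernozhukov et al. (2026) obtain the sharper order $BL_d^{3/2}$. The weaker form is enough here, and Section 5.6 proves it to keep the paper self-contained.

### 5.3 Proof of Theorems 1 and 2

We work conditionally on $\mathbb X$. Put $\varepsilon_1:=\lambda^{1/2}L^{3/4}$ and $\bar S_t(y):=\sum_iW_i(t)S(y|X_i)$. We may assume that $\varepsilon$ is smaller than a constant depending on $\xi$, since the bounds are otherwise trivial. From $\sum_iW_i^2\le\max_iW_i$, $\sum_iW_i^2\le n\max_iW_i^2$ and $\max_iW_i\ge1/n$, we get
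$$\frac1n\le\sigma_t\le\lambda\alpha_t(1-\alpha_t),\qquad\lambda\ge2n^{-1/2}.\tag{9}$$
In particular, $n$ may be assumed large.

**Proposition 3** *If $\mathcal T$ is finite, Theorem 1 holds with $N$ replaced by the cardinality of $\mathcal T$.*

**Proof** – Let $R:=L^{1/2}/\varepsilon_1$, so that $\lambda R=\varepsilon_1/L\le\xi$. Consider first $A=\prod_t(u_t,v_t]$ with all endpoints in $[-R,R]$. The event $\{Z\in A\}$ consists of $d=2N$ constraints $e_jZ_{t_j}\le z_j$, where $e_j=\pm1$ and $|z_j|\le R$. The constraint is strict when $e_j=-1$.

Write $\alpha_j,\sigma_j$ for $\alpha_{t_j},\sigma_{t_j}$, and put $w_{ij}:=W_i(t_j)/\sigma_j$ and $\beta_j:=\alpha_j-\sigma_je_jz_j$. By (9),
$$|\beta_j-\alpha_j|\le\lambda|z_j|\alpha_j(1-\alpha_j).\tag{10}$$
Hence the largest solution $y_j$ of $S(y|x_{t_j})=\beta_j$ belongs to $\mathcal Y_{t_j}$. By (2), constraint $j$ reads $\Xi_j\le z_j-b_j$, strictly if $e_j=-1$, where $|b_j|\le b$ and
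$$\Xi_j:=e_j\sum_iw_{ij}\big[\mathbb I\{Y_i>y_j\}-S(y_j|X_i)\big].$$

The function $(u,v)\mapsto u\wedge v-uv$ is 1-Lipschitz in each argument on $[0,1]^2$. Since $w_{ij}\le\lambda$,
$$\Big|\operatorname{Cov}(\Xi_j,\Xi_l)-e_je_l(\beta_j\wedge\beta_l-\beta_j\beta_l)\sum_iw_{ij}w_{il}\Big|\le2\lambda\bar b.\tag{11}$$
Together with (10), this shows that $s_j^2:=\operatorname{Var}\Xi_j$ satisfies $|s_j^2-1|\le\lambda R+2\lambda\bar b\le1/4$.

Let $\Gamma$ be centered Gaussian with the correlation matrix of $\Xi$ as its covariance, and put $z_j':=(z_j-b_j)/s_j$. Lemma 3 gives $|\mathbb P(Z\in A)-\mathbb P(\Gamma\le z')|\le C\varepsilon_1$. Moreover,
$$|z_j'-z_j|\le C[b+(\lambda R+\lambda\bar b)|z_j|],$$
so Lemma 1 replaces $z'$ by $z$ at a cost $C(bL^{1/2}+\varepsilon_1+\lambda\bar bL)\le C\varepsilon$.

By (11), the covariance of $\Gamma_j$ and $\Gamma_l$ is within $C\lambda\bar b$ of
$$e_je_l\,\rho(t_j,t_l)\exp\left(-\tfrac12|\operatorname{logit}\beta_j-\operatorname{logit}\beta_l|\right).$$
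By (5), the same expression with $\alpha_j,\alpha_l$ in place of $\beta_j,\beta_l$ is the covariance of $\Gamma':=(e_jG_{t_j})_j$. Put $\Delta_j:=\operatorname{logit}\beta_j-\operatorname{logit}\alpha_j$. The two expressions differ by at most $|\Delta_j-\Delta_l|/2$, and (10) gives $|\Delta_j|\le2\lambda|z_j|$. Since $\mathbb P(\Gamma'\le z)=\mathbb P(G\in A)$, Lemma 2 yields
$$|\mathbb P(Z\in A)-\mathbb P(G\in A)|\le C\varepsilon.\tag{12}$$

By Markov's inequality, $G$ leaves $(-R,R]^N$ with probability at most $(2L)^{1/2}/R\le C\varepsilon$. Applying (12) to this cube gives the same bound for $Z$. Intersecting with the cube therefore extends (12) to all products of intervals $(u_t,v_t]$. Other rectangles follow by taking pointwise limits of indicators. ∎

We now treat a general family and prove both theorems together. For Theorem 2, we may assume $\delta\ge\varepsilon_1$, because $\psi$ is nondecreasing. We may also assume $r:=\psi(\mu L^{1/2}/\delta)\le1/2$. For Theorem 1, set $\delta:=\varepsilon_1$, $r:=0$ and $V:=Z$.

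**Reduction to a finite family** – Let $\eta:=n^{-9}$ and choose a representative $o$ in each cell of a minimal partition satisfying (6). Let $o^\pm$ be new indices with the point and the weights of $o$, and with levels $\alpha_o\pm\eta$. For $t$ in the cell of $o$, (6) gives
$$\widehat Q_{o^+}\le\widehat Q_t\le\widehat Q_{o^-}.\tag{13}$$
It also gives $|\sigma_t^2-\sigma_{o^\pm}^2|\le2\eta$, so $|\sigma_{o^\pm}/\sigma_t-1|\le2n^{-7}$ by (9).

The sets $\mathcal Y_{o^\pm}$, defined with $\xi/2$ in place of $\xi$, are contained in $\mathcal Y_o$. Proposition 3 thus applies to the $2N$ indices $o^\pm$ with error $C\varepsilon$. Now put $R:=L^{1/2}/(2\delta)$. The event $E:=\{\max_{o,\pm}|Z_{o^\pm}|\le R\}$ has probability at least $1-C(\varepsilon+\delta)$.

We have $\lambda R\le\varepsilon_1$ and $R\le n^{1/4}$. On $E$, (9) therefore shows that $\widehat Q_{o^\pm}\in\mathcal Y_o$. The nondecreasing function $z_t(y):=[\alpha_t-\bar S_t(y)]/\sigma_t$ then satisfies
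$$|z_t(\widehat Q_{o^\pm})-Z_{o^\pm}|\le2b+3n\eta+2n^{-7}R\le2b+1/n.\tag{14}$$
By (13), $|z_t(\widehat Q_t)|\le R+2b+1/n<\xi/\lambda-b$. At the endpoints of the interval $\mathcal Y_t$, and hence outside it, one has $|z_t|\ge\xi/\lambda-b$. So $\widehat Q_t\in\mathcal Y_t$ and $|Z_t-z_t(\widehat Q_t)|\le b$. With $\delta_0:=3b+1/n$, (13) and (14) give, on $E$,
$$Z_{o^+}-\delta_0\le Z_t\le Z_{o^-}+\delta_0.$$

In particular $|Z_t|<2R$. With $\beta:=\alpha_t-\sigma_tZ_t$, one has $Q(\beta|x_t)\le\widehat Q_t\le Q(\beta'|x_t)$ for every $\beta'<\beta$. Letting $\beta'\uparrow\beta$ in Definition 1 gives $|V_t-Z_t|\le r|Z_t|$. The functions $h_\pm(z):=z\pm r|z|$ are increasing bijections with $|h_\pm^{-1}(u)-u|\le2r|u|$, and on $E$,
$$h_-(Z_{o^+}-\delta_0)\le V_t\le h_+(Z_{o^-}+\delta_0).\tag{15}$$

**Discretization of the Gaussian process** – Let $H$ be the largest $1/3$-Hölder seminorm of $\mathbb B_1,\dots,\mathbb B_n$, so that $\mathbb EH\le Cn$. By (6), $|\sigma_tG_t-\sigma_{o^\pm}G_{o^\pm}|\le3Hn^{-3}$, and hence $|G_t-G_{o^\pm}|\le CHn^{-2}$. Except on an event of probability at most $Cn^{-1/2}\le C\varepsilon$, we thus have
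$$|G_t-G_{o^\pm}|\le n^{-1/2}\quad\text{for every }o\text{ and every }t\text{ in its cell}.\tag{16}$$

**Conclusion** – Let $A$ be a nonempty rectangle. Within the cell of $o$, let $u_o$ be the supremum of the lower endpoints and $v_o$ the infimum of the upper endpoints. Infinite thresholds are left unchanged below. By (15),
$$\mathbb P(V\in A)\le\mathbb P\big(Z_{o^-}\ge h_+^{-1}(u_o)-\delta_0,\ Z_{o^+}\le h_-^{-1}(v_o)+\delta_0\ \ \forall o\big)+\mathbb P(E^c).$$
Proposition 3 replaces $Z$ by $G$. Since $(\delta_0+n^{-1/2})L^{1/2}\le C\varepsilon$, Lemma 1 then bounds the right side by
$$\mathbb P\big(G_{o^-}>u_o+n^{-1/2},\ G_{o^+}<v_o-n^{-1/2}\ \ \forall o\big)+C(\varepsilon+\delta+rL).$$
By (16), this is at most $\mathbb P(G\in A)+C(\varepsilon+\delta+rL)$.

Conversely, (15) gives
$$\mathbb P(V\in A)\ge\mathbb P\big(Z_{o^+}>h_-^{-1}(u_o)+\delta_0,\ Z_{o^-}<h_+^{-1}(v_o)-\delta_0\ \ \forall o\big)-\mathbb P(E^c).$$
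Up to the same error, the right side equals $\mathbb P(G_{o^+}\ge u_o-n^{-1/2},\ G_{o^-}\le v_o+n^{-1/2}\ \forall o)$. By (16), this is at least $\mathbb P(G\in A)-C\varepsilon$.

This proves Theorem 1 and the first bound of Theorem 2. Under **(H)**, take $\delta=(\kappa\mu)^{1/2}L^{3/4}$, the claim being trivial if this is at least one. Then $\mu L^{1/2}/\delta=\delta/(\kappa L)$, so $L\psi(\mu L^{1/2}/\delta)\le\delta$. ∎

### 5.4 Proof of Theorem 3

The variables $U_i:=S(Y_i)$ are independent and uniform. For uniform weights on a window of $m$ observations, $\sigma^2=\alpha(1-\alpha)/m$ and the statistic is $Z'=(\alpha-U_{(k+1)})/\sigma$. Here $U_{(k+1)}$ is the $(k+1)$th smallest $U_i$ in the window.

**First statement** – Put $\nu:=\min(\lfloor N/2\rfloor,\lfloor\exp(k^{1/3})\rfloor)$ and $L_0:=\log(8\nu)$. For $k_0$ large,
$$\min(\log N,k^{1/3})\le L_0\le2k^{1/3}.\tag{17}$$
Take $N$ disjoint blocks of $\lfloor n/N\rfloor$ observations, and a window of $m$ observations in each. Each of the first $\nu$ blocks supplies two weight vectors. The first is uniform on the window. The second is the average of the first and of the uniform weights on the block. The other $N-2\nu$ members of the family are uniform on windows of other blocks, and they will be left unconstrained.

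We obtain $\nu$ independent copies of a pair $(Z',Z'')$. As $n\to\infty$, the standardizing constant of $Z''$ tends to $\sigma/2$, the correlation of the associated Gaussian pair tends to $1$, and $\lambda\to[k(1-\alpha)]^{-1/2}$.

Choose $z$ with $\mathbb P(Z'>z)=1/(8\nu)$. It does not depend on $n$. Let $A_1$ be the rectangle where all copies of $Z'$ are at most $z$, and $A_2$ the one where all copies of both $Z'$ and $Z''$ are at most $z$. Then $\mathbb P(Z\in A_1)\ge7/8$. If $\Phi(z)^\nu\le3/4$, then $\mathcal D(Z)\ge1/8$ and we are done. Otherwise $1-\Phi(z)<\log(4/3)/\nu$, which forces $z\ge cL_0^{1/2}$.

Put $w:=m\sigma z\ge c(kL_0)^{1/2}$. Let $J_1$ and $J_2$ count the $U_i$ of one window lying in $[0,(k-w)/m)$ and in $[(k-w)/m,(k-w/2)/m)$, respectively. Then $\{Z'>z\}=\{J_1>k\}$. Bernstein's inequality gives $1/(8\nu)\le e^{-w^2/(2k)}$. By (17), $w\le2k^{2/3}$, so
$$w^{3/2}\le3k\le m-k.\tag{18}$$

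For $i\ge k-w$, the probabilities $P_i:=\mathbb P(J_1=i)$ satisfy
$$\frac{P_{i+1}}{P_i}=\frac{(m-i)(k-w)}{(i+1)(m-k+w)}\le\frac{k-w}{i+1}.$$
They are therefore nonincreasing in this range, and a geometric sum gives $1/(8\nu)\le P_k\,k/w$. Consequently,
$$\mathbb P(k-\sqrt w<J_1\le k)\ge\sqrt w\,P_k\ge\frac{w^{3/2}}{8\nu k}.$$
Given $J_1=i\le k$, the variable $J_2$ stochastically dominates a binomial variable with parameters $m-k$ and $w/[2(m-k+w)]$. By (18), the latter has mean at least $(w-\sqrt w)/2$ and variance at least $w/8$. By the Berry–Esseen theorem, it exceeds $w/2+\sqrt w$ with probability at least $c$ when $k_0$ is large. Thus
$$\mathbb P(J_1\le k,\ J_1+J_2>k+w/2)\ge\frac{cw^{3/2}}{\nu k}.\tag{19}$$

By (2), $Z''>z$ holds exactly when the corresponding value of $\widehat S$ exceeds $k/m$. As $n\to\infty$, this value converges in probability to $(J_1+J_2+k-w/2)/(2m)$. Hence (19) gives $\mathbb P(Z'\le z<Z'')\ge cw^{3/2}/(\nu k)$ for large $n$. By independence of the pairs and (18),
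$$\mathbb P(Z\in A_1)-\mathbb P(Z\in A_2)\ge\frac78\left(1-e^{-cw^{3/2}/k}\right)\ge c\,L_0^{3/4}k^{-1/4}.$$
On the other hand, $\mathbb P(G\in A_1)-\mathbb P(G\in A_2)\to0$ as $n\to\infty$. For large $n$, one of the two rectangles therefore has an error of at least $cL_0^{3/4}k^{-1/4}$. The claim follows from (17).

**Second statement** – Sufficiency follows from Theorem 1. For necessity, suppose that $\log^3(eN)/k$ stays away from zero along a subsequence, so that $N\to\infty$. For $0\le z<\alpha/\sigma$, the density of $Z'$ is
$$f(z)=f(0)\Big(1-\frac{\sigma z}\alpha\Big)^k\Big(1+\frac{\sigma z}{1-\alpha}\Big)^{m-k-1},$$
and it vanishes for larger $z$. Stirling's formula gives $f(0)\to(2\pi)^{-1/2}$. Replace the last exponent by $m-k$ and use $\log(1+u)\le u-u^2/2+u^3/3$ for $u>-1$. For $z\ge0$, this yields
$$\frac{f(z)}{f(0)}\le\exp\left(-\frac{z^2}2-\frac{(1-2\alpha)z^3}{3\sqrt{k(1-\alpha)}}\right)\le\exp\left(-\frac{z^2}2-\frac{z^3}{6\sqrt k}\right).$$
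Define $z_N$ by $1-\Phi(z_N)=1/N$. Since $z_N^2\sim2\log N$, we get $\limsup N\,\mathbb P(Z'>z_N)<1$. Hence $\liminf\mathbb P(Z'\le z_N)^N>e^{-1}=\lim\Phi(z_N)^N$, and $\mathcal D(Z)$ does not tend to $0$. ∎

### 5.5 Proof of Corollaries 1, 2 and 3

**Proof of Corollary 1** – By (4), $\lim_{r\to0}\limsup_n\psi(r)=0$. Thus $\psi(\mu/\delta)\to0$ in probability for each fixed $\delta$. Theorem 2 gives $\mathcal D(V)\to0$ in probability, and integration over $\mathbb X$ gives the convergence in distribution.

In the notation of Gardes et al. (2020), their assumptions give $\sigma v_n\to1$, and then $\lambda\to0$ and $\mu\to0$. A point $y$ with $S(y|x_0)=\beta$ lies between $Q(\beta|x_0)$ and $\lim_{\beta'\uparrow\beta}Q(\beta'|x_0)$. By monotonicity, $|S(y|X_i)-\beta|$ is at most the sum of its values at these two points. By continuity, their bias condition therefore gives $b\le\bar b\to0$ in probability, for $\xi$ small enough. ∎

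**Proof of Corollaries 2 and 3** – Put $m_t:=nh^p$ for kernel weights and $m_t:=m$ for nearest neighbor weights. We show that, with probability tending to one:

(a) for every $t$, at most $Cm_t$ weights are nonzero, and each is at most $C/m_t$;

(b) $L\le C\log n$.

Property (a) gives $\sigma_t^2\asymp\alpha/m_t$. Hence $\lambda^2\le C\sup_t(m_t\alpha)^{-1}$, $\bar b^2\le C\sup_tm_t\alpha\,\omega^2$ and $\mu^2\le C\sup_t\alpha/(m_tg_t^2)$. With (b), the conclusions then follow from Theorems 1 and 2.

We use the fact that $M$ affine functions on $\mathbb R^q$ have $O(M^q)$ sign patterns. For nearest neighbors, (a) holds because $\max_iW_i\le(\ell+1)/m$. The ranks are determined by the signs of the affine functions $x\mapsto\|X_i-x\|^2-\|X_j-x\|^2$. There are thus $O(n^{2p+1})$ weight vectors. Cutting the levels into intervals of length $n^{-9}$ proves (b).

For kernel weights, let $K$ be bounded away from zero on $[0,r_0]$. Apply Chernoff's inequality to balls with dyadic radii and centers in an $n^{-2}$-net of $\mathcal X$. Since $\inf_t m_t/\log n\to\infty$, a union bound shows the following with probability tending to one. For every $t$, the ball with center $x$ and radius $h$ contains at most $Cm_t$ covariates, and the ball with radius $r_0h$ contains at least $cm_t$. This proves (a), and shows that the denominators of the weights are at least one.

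Next, split $[0,\infty)$ into $O(n^{11})$ intervals, possibly singletons, on each of which $K$ oscillates by at most $n^{-11}$. The intervals containing the numbers $\|X_i-x\|/h$ are determined by the signs of $O(n^{12})$ affine functions of $(x,\|x\|^2,h^2)$. Two indices with the same signs have weights at $\ell^1$ distance at most $2n^{-10}$. Cutting the levels into intervals of length $n^{-10}$ proves (b). ∎

### 5.6 Proof of Lemma 3

We first show, with no condition on the diagonal of $\Sigma$, that for all $z$,
$$\big|\mathbb E\max_j(\Xi_j-z_j)-\mathbb E\max_j(\Gamma_j-z_j)\big|\le200B\log d.\tag{20}$$
The smooth maximum and the interpolation are as in Chernozhukov et al. (2013). In this proof, $\|\cdot\|$ is the supremum norm. Put $\nu:=1/(160B)$ and, for $s\in[0,1]$,
$$F(y):=\nu^{-1}\log\sum_je^{\nu(y_j-z_j)},\qquad F_s(y):=\mathbb EF(y+\sqrt{1-s}\,\Gamma).$$
Then $\partial_sF_s=-\frac12\operatorname{tr}(\Sigma\nabla^2F_s)$, and $\pi:=\nabla F_s$ is a positive probability vector. Put $f_j:=\log\pi_j$ and $\langle u,v\rangle_\pi:=\sum_j\pi_ju_jv_j$.

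**Bounds on derivatives** – The function $\log\partial_jF$ is concave. Its first two derivatives in a direction $v$ are bounded by $2\nu\|v\|$ and $\nu^2\|v\|^2$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f_j$ is concave. Under the law tilted by $\partial_jF$, the first derivative of $f_j$ is the mean of that of $\log\partial_jF$. Its second derivative is the corresponding mean plus a variance. Hence
$$|\partial_vf_j|\le2\nu\|v\|,\qquad0\le-\nabla^2f_j[v,v]\le\nu^2\|v\|^2.\tag{21}$$

Let $J$ be the Jacobian matrix of $f$. Since $\nabla^2F_s[u,v]=\langle u,Jv\rangle_\pi$, it is self-adjoint for this inner product, and (21) places its spectrum in $[-2\nu,2\nu]$. Put $I(y,v):=\langle Jv,Jv\rangle_\pi$. Differentiating $\sum_j\pi_j=1$ twice gives
$$\sum_j\pi_j\big|\nabla^2f_j[v,v]\big|=I(y,v).\tag{22}$$
By (21), $|\nabla^2f_j[v,w]|\le\nu\|w\|\,|\nabla^2f_j[v,v]|^{1/2}$. Differentiating $I$ and using the Cauchy–Schwarz inequality with (22), we get $|\partial_wI(y,v)|\le4\nu\|w\|I(y,v)$. Therefore
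$$I(y+w,v)\le e^{4\nu\|w\|}I(y,v).\tag{23}$$

**A change of variable** – For $|T|\le40B=1/(4\nu)$, the map $Tf$ is $1/2$-Lipschitz. The equation $x=y+Tf(y)$ thus has a unique solution $y=y(x)$, which is 2-Lipschitz in $x$ and smooth in all parameters. Put $\Psi_{s,T}(x):=F_s(y(x))$. Since $\sum_j\pi_j\,df_j=0$ for any variation of the parameters, implicit differentiation gives
$$\nabla\Psi=\pi(y),\qquad\partial_s\Psi=(\partial_sF_s)(y),\qquad\partial_T\Psi=-\sum_j\pi_j\log\pi_j\in[0,\log d].\tag{24}$$
The matrix $M:=(\mathrm{Id}+TJ)^{-1}$ satisfies $\|Mw\|\le2\|w\|$, and it is self-adjoint with spectrum in $[2/3,2]$. Since $\nabla^2\Psi[v,v]=\langle v,JMv\rangle_\pi$,
$$\nabla^2F_s(y)[v,v]-\nabla^2\Psi(x)[v,v]=T\langle Jv,MJv\rangle_\pi.\tag{25}$$
This has the sign of $T$ and absolute value at least $\frac23|T|I(y,v)$.

Put $q_j:=\nabla^2f_j[Mv,Mv]$. The first two derivatives of $f(y(x))$ in the direction $v$ are $JMv$ and $Mq$. With the square taken coordinatewise, it follows that
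$$\nabla^3\Psi[v,v,w]=\langle w,(JMv)^2\rangle_\pi+\langle Mw,q\rangle_\pi.$$
By (22), the absolute value of this is at most $3\|w\|I(y,Mv)\le12\|w\|I(y,v)$. For $\|w\|\le2B$, (23) then gives
$$\big|\nabla^2\Psi(x+w)[v,v]-\nabla^2\Psi(x)[v,v]\big|\le24Be^{1/10}I(y(x),v)\le\tfrac23\cdot40B\,I(y(x),v).$$
Comparing with (25), we obtain for $T=\pm40B$ and $\|w\|\le2B$
$$T\big(\nabla^2\Psi(x+w)-\nabla^2F_s(y(x))\big)[v,v]\le0.\tag{26}$$

**Interpolation** – Let $\Lambda(s):=\mathbb E\Psi_{s,T}(\sqrt s\,\Xi)$. Take independent copies $\chi_i'$ of the summands. The vector $x_i:=\sqrt s(\Xi-\chi_i+\chi_i')$ has the law of $\sqrt s\,\Xi$ and is independent of $\chi_i$. By (24), $\mathbb E\chi_i=0$ and Taylor's formula,
$$2\Lambda'(s)=\sum_i\int_0^1\mathbb E\Big(\nabla^2\Psi\big(x_i+\sqrt s(u\chi_i-\chi_i')\big)-\nabla^2F_s(y(x_i))\Big)[\chi_i,\chi_i]\,du.$$
By (26), $T\Lambda'\le0$. For $T=40B$, the last identity in (24) gives
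$$\mathbb EF(\Xi)\le\Lambda(1)\le\Lambda(0)\le\mathbb EF(\Gamma)+40B\log d.$$
Taking $T=-40B$ gives in the same way $\mathbb EF(\Xi)\ge\mathbb EF(\Gamma)-40B\log d$. Since $0\le F(y)-\max_j(y_j-z_j)\le160B\log d$, (20) follows.

**From expectations to probabilities** – Let $M_1:=\max_j(\Xi_j-z_j)$ and $M_2:=\max_j(\Gamma_j-z_j)$. Adding a zero coordinate in (20) gives $|\mathbb E(M_1-u)_+-\mathbb E(M_2-u)_+|\le200BL_d$ for all real $u$. Taking difference quotients on $[-h,0]$ and $[0,h]$, we get
$$\mathbb P(M_2>h)-\frac{400BL_d}h\le\mathbb P(M_1>0)\le\mathbb P(M_2>-h)+\frac{400BL_d}h.$$
Inequality (7) with $h=B^{1/2}L_d^{1/4}$ concludes the proof. ∎

## References

[1] Chen, L. and Zhou, C. (2024). High dimensional inference for extreme value indices. arXiv:2407.20491.

[2] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics*, 41, 2786–2819.

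[3] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, 45, 2309–2352.

[4] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *The Annals of Statistics*, 50, 2562–2586.

[5] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[6] Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli*, 19(5B), 2557–2589.

[7] Falk, M. and Wisheckel, F. (2016). Multivariate order statistics: the intermediate case. arXiv:1607.05896.

[8] Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

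[9] Gardes, L., Guillou, A. and Roman, C. (2020). Estimation of extreme conditional quantiles under a general tail first order condition. *Annals of the Institute of Statistical Mathematics*, 72, 915–943. Statements are cited from hal-01818521v1.

[10] Härdle, W. and Song, S. (2010). Confidence bands in quantile regression. *Econometric Theory*, 26, 1180–1200.

[11] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *The Annals of Mathematical Statistics*, 38, 1323–1342.

[12] Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

[13] Lopes, M.E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

[14] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187. Springer.

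[15] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

[16] Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 463–501.
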